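\documentclass{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[square,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Relative Gap Safe Screening Rules for Fast Training\\ of Robust Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening shrinks the training problem of a Robust Support Vector Machine (R-SVM) by certifying on which side of the optimal margin a sample lies. The rule of Nguyen, Tran and Nguyen uses a ball whose radius is governed by the absolute duality gap. On noisy data the objective grows with the sample size $n$ and the penalty $C$, so this rule needs ever higher relative accuracy. We give a rule governed by the relative gap $\varepsilon$. It has the same order of cost, and decides every sample that the earlier rule decides. The uncertainty sets confine the solution to a paraboloid, and a count of the margin violations locates it along the axis. For samples of norm at most $X$, uncertainty radii at least $\rho>0$ and margins of bounded empirical density, the undecided fraction is $O(\varepsilon+\sqrt{\varepsilon X/\rho})$ plus a discretization term, uniformly in $n$ and $C$. We prove a matching lower bound for all rules that use the same information, on instances where the GAP and RYU balls decide no sample. On overlapping data, a dynamic version reduces training exactly to a small problem at the cost of a number of data passes independent of $n$ and $C$.
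\end{abstract}

\section{Introduction}

The solution of a Support Vector Machine (SVM) is unchanged if the samples strictly beyond the margin are deleted and those strictly violating it are merged into one term. Safe screening, introduced for features by \citet{elghaoui} and for samples by \citet{ogawa}, recognizes such samples before the solution is known.

Most screening rules enclose the solution in a safe region and test each sample against it. The standard region is the GAP ball \citep{fercoq,ndiaye}, and \citet{zimmert} gave a test of this kind for the classical SVM. Smaller regions come from sharper bounds on the objective \citep{yamada} or from local curvature \citep{dantas}. The RYU ball \citep{ryu} refines or recovers the earlier balls. Recently, \citet{gupta} bounded the time at which gap screening takes effect for hard-margin SVMs, and \citet{tran26} formalized the duality between feature and sample screening for separable models.

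The Robust SVM (R-SVM) \citep{xu} replaces each sample by an uncertainty set and minimizes the worst-case hinge loss. \citet[Theorem~4]{source} obtained a safe screening rule for this model from the GAP ball, whose radius is $\sqrt{2G}$ when the duality gap is $G$. They asked whether the RYU ball can be adapted as well. We know of no later improvement of their rule.

The RYU ball can be adapted, but it reduces the radius by a factor of at most two. Both balls suffer from a problem of scale. On noisy data the optimal value is of order $Cn$, where $n$ is the sample size and $C$ the penalty, while the solution stays bounded. At a fixed relative gap $\varepsilon$, the radii are therefore of order $\sqrt{\varepsilon Cn}$, and they grow with the dataset.

We remove this growth by treating the direction and the length of the solution separately. The uncertainty sets add to the Lagrangian a multiple of $\|w\|$, in line with the link between robustness and regularization found by \citet{xu}. Its coefficient grows with the objective, and this fixes the direction. For the length, we use the fact that the objective value counts the margin violations. This is an analogue of the $\nu$-property \citep{scholkopf}, which \citet{yuan} and \citet{yang} used to bound margin thresholds when screening $\nu$-type SVMs. There the count is a parameter of the model. Here it is unknown, and it is coupled to the length. Table~\ref{tab:position} compares these approaches.

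\begin{table}[H]
\centering
\caption{The proposed rule and its closest predecessors}
\label{tab:position}
\small
\begin{tabular}{llll}
\toprule
\textbf{Problem \& Reference} & \textbf{Noise} & \textbf{Safe region} & \textbf{Governed by}\\
\midrule
$\nu$-SVM \citep{yang} & --- & Ball and ranks & Step along the path\\
Composite \citep{ryu} & --- & Ball (RYU) & Absolute gap\\
R-SVM \citep{source} & Feature & Ball (GAP) & Absolute gap\\
R-SVM \textbf{(This paper)} & Feature & Paraboloid and ranks & Relative gap\\
\bottomrule
\end{tabular}
\end{table}

We prove four results. First, we give a safe rule that contains the rule of \citet{source}, with the same assumptions and the same order of cost (Theorem~\ref{thm:rule}). Second, we bound the number of undecided samples in terms of the relative gap (Theorem~\ref{thm:rate}). On noisy data with evenly spread margins, this number drops from order $n\min(1,\sqrt G)$ to order $\sqrt{nG/C}$, plus a discretization term. Third, we show that this bound is optimal up to an absolute constant among rules using the same information (Theorem~\ref{thm:lower}). Finally, we bound the total cost of a dynamic version (Theorem~\ref{thm:time}).

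Section~\ref{sec:model} recalls the model, and Section~\ref{sec:dual} gives its dual and the counting property. Section~\ref{sec:screen} develops the rule. Section~\ref{sec:eval} evaluates it by upper and lower bounds. We report no numerical experiments.

\section{R-SVM with Euclidean Uncertainty Sets}
\label{sec:model}

Let $\cN\triangleq\{1,\dots,n\}$. Sample $i\in\cN$ has a nominal input $\tilde x_i\in\mathbb R^d$, a label $y_i\in\{\pm1\}$ and an uncertainty radius $\rho_i\ge0$. All norms are Euclidean, and $[x]_+\triangleq\max(x,0)$. With $z_i\triangleq y_i\tilde x_i$, the worst-case margin of sample $i$ is
\[
\psi_i(w)\triangleq\min_{\|\delta\|\le\rho_i}y_i\ip{w}{\tilde x_i+\delta}=\ip{z_i}{w}-\rho_i\|w\|.
\]
It is concave and positively homogeneous. For $C>0$, the R-SVM problem is
\begin{equation}\label{eq:primal}
\min_{w\in\mathbb R^d}\ \cP(w)\triangleq\frac12\|w\|^2+C\sum_{i\in\cN}[1-\psi_i(w)]_+ .
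\end{equation}
The objective is $1$-strongly convex, so it has a unique minimizer $w^\star$. We write $\psi_i^\star\triangleq\psi_i(w^\star)$ and $\cP^\star\triangleq\cP(w^\star)$, and note that $0<\cP^\star\le\cP(0)=Cn$. Throughout, $X>0$ is an upper bound on all $\|z_i\|$, and $\rho\triangleq\min_i\rho_i$. Costs count arithmetic operations, comparisons and square roots.

\section{Duality and Optimality Conditions for R-SVM}
\label{sec:dual}

\subsection{Dual Problem}

For $\alpha\in[0,C]^n$, set
\[
q(\alpha)\triangleq\sum_i\alpha_iz_i,\qquad s(\alpha)\triangleq\sum_i\alpha_i\rho_i,\qquad e(\alpha)\triangleq q(\alpha)/\|q(\alpha)\|.
\]
If $q(\alpha)=0$, we take $e(\alpha)$ to be a fixed unit vector. We omit the argument $\alpha$ when it is clear. The Lagrangian
\begin{equation}\label{eq:lag}
\cL(v,\alpha)\triangleq\frac12\|v\|^2+\one^\top\alpha-\ip{q}{v}+s\|v\|
\end{equation}
equals $\frac12\|v\|^2+\sum_i\alpha_i(1-\psi_i(v))$, so $\cL(v,\alpha)\le\cP(v)$. It is $1$-strongly convex in $v$. Its minimizer and its minimum are
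\[
\hat w(\alpha)\triangleq[\|q\|-s]_+\,e,\qquad \cD(\alpha)\triangleq\one^\top\alpha-\frac12[\|q\|-s]_+^2 .
\]
Strong duality holds: $\max_{\alpha\in[0,C]^n}\cD(\alpha)=\cP^\star$ \citep[Section~3]{source}. Every dual solution $\alpha^\star$ therefore satisfies $\cD(\alpha^\star)=\cL(w^\star,\alpha^\star)=\cP^\star$. These two equalities give
\begin{equation}\label{eq:ideal}
w^\star=\hat w(\alpha^\star),\qquad
\psi_i^\star>1\Rightarrow\alpha_i^\star=0,\qquad
\psi_i^\star<1\Rightarrow\alpha_i^\star=C.
\end{equation}

\subsection{Counting the Margin Violations}

Optimality along the ray through $w^\star$ ties the optimal value to the number of violations.

\begin{lemma}[Counting property]\label{lem:count}
We have
\[
C\,\#\{i:\psi_i^\star<1\}\ \le\ \cP^\star+\tfrac12\|w^\star\|^2\ \le\ C\,\#\{i:\psi_i^\star\le1\}.
\]
\end{lemma}

\begin{proof}
Let $t=\|w^\star\|$, and let $I$ be either of the two index sets. Then $\cP^\star=\frac12t^2+C\sum_{i\in I}(1-\psi_i^\star)$, so
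\[
\cP^\star+\tfrac12t^2-C|I|=t^2-C\sum_{i\in I}\psi_i^\star .
\]
The function $\lambda\mapsto\cP(\lambda w^\star)=\frac12\lambda^2t^2+C\sum_i[1-\lambda\psi_i^\star]_+$ on $(0,\infty)$ is minimized at $\lambda=1$. For the first index set, the right-hand side above is its right derivative at $1$, which is nonnegative. For the second, it is its left derivative, which is nonpositive.
\end{proof}

\section{Safe Screening for R-SVM}
\label{sec:screen}

We first recall the ideal rule and the tests on balls. We then construct the paraboloid and derive the practical rule from it.

\subsection{Ideal Safe Screening and Safe Balls}

The implications in \eqref{eq:ideal} form the ideal rule of \citet{source}. A screening procedure maintains sets
\[
\cR\subseteq\{i:\psi_i^\star>1\},\qquad \cS\subseteq\{i:\psi_i^\star<1\},\qquad \cF\triangleq\cN\setminus(\cR\cup\cS),
\]
starting from $\cF=\cN$. The reduced objective
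\begin{equation}\label{eq:reduced}
\frac12\|w\|^2+C\sum_{i\in\cS}(1-\psi_i(w))+C\sum_{i\in\cF}[1-\psi_i(w)]_+
\end{equation}
is strongly convex and equals $\cP$ near $w^\star$. Its minimizer is therefore $w^\star$. It depends on $\cS$ only through $|\cS|$, $\sum_{i\in\cS}z_i$ and $\sum_{i\in\cS}\rho_i$.

If the ball $\Theta=\Theta(c,R)$ of center $c$ and radius $R$ contains $w^\star$, then $\psi_i^\star$ lies between
\begin{align*}
\mathrm{LB}_i(\Theta)&\triangleq\ip{z_i}{c}-R\|z_i\|-\rho_i(\|c\|+R),\\
\mathrm{UB}_i(\Theta)&\triangleq\ip{z_i}{c}+R\|z_i\|-\rho_i[\|c\|-R]_+ .
\end{align*}
These bounds optimize the two terms of $\psi_i$ separately over $\Theta$, so they can only tighten on a ball contained in $\Theta$. Given $w\in\mathbb R^d$ and $\alpha\in[0,C]^n$ with gap $G=\cP(w)-\cD(\alpha)$, the rule of \citet{source} tests $\mathrm{LB}_i>1$ and $\mathrm{UB}_i<1$ on the GAP ball $\Theta(w,\sqrt{2G})$. It leaves undecided every sample with
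\begin{equation}\label{eq:gapfail}
|\psi_i(w)-1|\le\|z_i\|\sqrt{2G}.
\end{equation}
The next lemma transfers the ball of \citet{ryu} to R-SVM.

\begin{lemma}[RYU ball]\label{lem:ryu}
With $\hat w=\hat w(\alpha)$, we have
\[
w^\star\in\Theta_{\rm RYU}\triangleq\Theta\Big(\tfrac12(w+\hat w),\sqrt{G-\tfrac14\|w-\hat w\|^2}\Big)\subseteq\Theta(w,\sqrt{2G}).
\]
The radius of $\Theta_{\rm RYU}$ is at least $\sqrt{G/2}$.
\end{lemma}

\begin{proof}
Strong convexity gives $\frac12\|w-\hat w\|^2\le\cL(w,\alpha)-\cD(\alpha)\le G$, which bounds the radius. By the parallelogram law,
\[
\Theta_{\rm RYU}=\{v:\tfrac12\|v-w\|^2+\tfrac12\|v-\hat w\|^2\le G\},
\]
which gives the inclusion. To see that $w^\star$ belongs to this set, add the inequalities $\frac12\|w^\star-w\|^2\le\cP(w)-\cP^\star$ and $\frac12\|w^\star-\hat w\|^2\le\cL(w^\star,\alpha)-\cD(\alpha)\le\cP^\star-\cD(\alpha)$.
\end{proof}

\subsection{A Safe Paraboloid}

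The dynamic algorithm needs a slightly more general input than a primal--dual pair. A \emph{certificate} is a triple $(\alpha,\underline P,\overline P)$ with $\alpha\in[0,C]^n$ such that
\[
\overline P\ge\cP^\star,\qquad \underline P\le\cL(v,\alpha)\quad\text{whenever }\|v\|\le\|w^\star\|.
\]
In particular, $\underline P\le\cL(w^\star,\alpha)\le\cP^\star\le\overline P$. Every pair $(w,\alpha)$ gives the certificate $(\alpha,\cD(\alpha),\cP(w))$. For a certificate, define
\[
G\triangleq\overline P-\underline P,\qquad M\triangleq\max(\|q\|,s/2).
\]

\begin{lemma}[Safe paraboloid]\label{lem:parab}
Every certificate satisfies $M\big(\|w^\star\|-\ip{e}{w^\star}\big)\le G$.
\end{lemma}

\begin{proof}
Let $t=\|w^\star\|$ and $\Delta=t-\ip{e}{w^\star}\in[0,2t]$. By \eqref{eq:lag},
\[
G\ge\cL(w^\star,\alpha)-\cL(te,\alpha)=\|q\|\Delta .
\]
This proves the claim if $\|q\|\ge s/2$. Otherwise, we compare with the origin and use $t\ge\Delta/2$:
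\[
G\ge\cL(w^\star,\alpha)-\cL(0,\alpha)=\tfrac12t^2+(s-\|q\|)t+\|q\|\Delta\ge s\Delta/2.\qedhere
\]
\end{proof}

For $G,M>0$, this region is a solid paraboloid with axis $e$ and focus at the origin. Its coefficient $M$ grows with the objective, because
\begin{equation}\label{eq:M}
2M\ge s\ge\rho\,\one^\top\alpha\ge\rho\,\cD(\alpha).
\end{equation}
For $\rho>0$, its width is thus controlled by the relative gap. It remains to locate $w^\star$ along the axis.

\subsection{Practical Safe Screening Rule}

Fix a certificate with $M>0$. We describe the unknown length by $r^\star\triangleq\|w^\star\|^{-1/2}\in(0,\infty]$. For each sample, set
\[
\gamma_i\triangleq\psi_i(e),\qquad \eta_i\triangleq\|z_i\|\sqrt{2G/M},
\]
\[
a_i\triangleq\sqrt{[\gamma_i]_++\eta_i^2/4}-\frac{\eta_i}2,\qquad
b_i\triangleq\begin{cases}\sqrt{\gamma_i+\eta_i^2/4}+\eta_i/2,&\gamma_i\ge-\eta_i^2/4,\\ 0,&\text{otherwise.}\end{cases}
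\]
Then $0\le a_i\le b_i$. The status of sample $i$ is determined unless $r^\star\in[a_i,b_i]$.

\begin{lemma}[Crossing intervals]\label{lem:cross}
If $r^\star<a_i$, then $\psi_i^\star>1$. If $r^\star>b_i$, then $\psi_i^\star<1$.
\end{lemma}

\begin{proof}
If $w^\star=0$, then $r^\star=\infty$ and $\psi_i^\star=0$, so both claims hold. Otherwise let $t=\|w^\star\|$ and $r=r^\star$. Lemma~\ref{lem:parab} gives
\[
\|w^\star-te\|^2=2t\big(t-\ip{e}{w^\star}\big)\le2tG/M.
\]
The vectors $w^\star$ and $te$ have the same norm, so $|\psi_i^\star-t\gamma_i|\le\|z_i\|\,\|w^\star-te\|\le\eta_i\sqrt t$. Dividing by $t$ yields
\[
\gamma_i-\eta_ir\le r^2\psi_i^\star\le\gamma_i+\eta_ir.
\]
If $r<a_i$, then $0<r^2+\eta_ir<a_i^2+\eta_ia_i=[\gamma_i]_+$. Hence $\gamma_i-\eta_ir>r^2$ and $\psi_i^\star>1$. If $r>b_i$, then $r$ exceeds every real root of $x^2-\eta_ix-\gamma_i$. Hence $\gamma_i+\eta_ir<r^2$ and $\psi_i^\star<1$.
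\end{proof}

We now rank the endpoints and compare the ranks with Lemma~\ref{lem:count}. For $r\in(0,\infty]$, with $\infty^{-4}=0$, define
\begin{align*}
A(r)&\triangleq C\big(|\cS|+\#\{i\in\cF:a_i\le r\}\big)-\tfrac12r^{-4},\\
B(r)&\triangleq C\big(|\cS|+\#\{i\in\cF:b_i<r\}\big)-\tfrac12r^{-4}.
\end{align*}

\begin{lemma}[Safe bounds on $r^\star$]\label{lem:radial}
The values
\[
r_-\triangleq\min\{r:A(r)\ge\underline P\},\qquad r_+\triangleq\max\{r:B(r)\le\overline P\}
\]
exist in $(0,\infty]$ and satisfy $r_-\le r^\star\le r_+$. They can be computed from the endpoints in $O(|\cF|)$ operations.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cross},
\[
\cS\cup\{i\in\cF:b_i<r^\star\}\subseteq\{i:\psi_i^\star<1\},\qquad
\{i:\psi_i^\star\le1\}\subseteq\cS\cup\{i\in\cF:a_i\le r^\star\}.
\]
Since $(r^\star)^{-4}=\|w^\star\|^2$, Lemma~\ref{lem:count} gives $B(r^\star)\le\cP^\star\le A(r^\star)$. Thus $r^\star$ belongs to both sets in the statement. Both functions are increasing and tend to $-\infty$ at $0$. Moreover, $A$ is right-continuous, and $B$ is left-continuous, including at $\infty$. The extrema are therefore attained.

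To compute $r_-$, evaluate $A$ at the median of the remaining positive $a_i$. Discard the half on the wrong side, keep a count of the endpoints discarded on the left, and repeat. Medians take linear time \citep{blum}, so the costs form a geometric series. Between consecutive endpoints the count is constant, and $A(r)=\underline P$ is solved by a fourth root. The same procedure applied to $B$ gives $r_+$.
\end{proof}

\begin{theorem}[Practical safe screening rule]\label{thm:rule}
For every certificate with $M>0$, every $i\in\cF$ and every dual solution $\alpha^\star$,
\begin{equation}\label{eq:rule}
\begin{cases}
a_i>r_+&\Rightarrow\ \psi_i^\star>1\text{ and }\alpha_i^\star=0,\\
b_i<r_-&\Rightarrow\ \psi_i^\star<1\text{ and }\alpha_i^\star=C.
\end{cases}
\end{equation}
Given $q$, $s$, $\underline P$ and $\overline P$, these tests cost $O(|\cF|d)$ operations in total.

For any pair $(w,\alpha)$, apply \eqref{eq:rule} when $M>0$, together with the tests $\mathrm{LB}_i(\Theta_{\rm RYU})>1$ and $\mathrm{UB}_i(\Theta_{\rm RYU})<1$. The resulting rule is safe, costs $O(nd)$ operations, and decides every sample decided by \citet[Theorem~4]{source}.
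\end{theorem}

\begin{proof}
By Lemma~\ref{lem:radial}, the two conditions imply $r^\star<a_i$ and $r^\star>b_i$, respectively. Lemma~\ref{lem:cross} and \eqref{eq:ideal} then give \eqref{eq:rule}. Each interval requires one inner product and one norm, and Lemma~\ref{lem:radial} bounds the remaining cost. The last claim follows from Lemma~\ref{lem:ryu} and the monotonicity of the ball bounds.
\end{proof}

\subsection{Dynamic Safe Screening}

We can alternate \eqref{eq:rule} with a solver that touches only the undecided samples. Assume that $\rho>0$ and that a bound $T\ge\|w^\star\|$ is known. The value $T=\sqrt{2Cn}$ is always valid, and Remark~\ref{rem:overlap} gives a value independent of $n$ and $C$ for overlapping data. By \eqref{eq:ideal}, all dual solutions lie in the face
\[
\cZ\triangleq\{\alpha\in[0,C]^n:\alpha_i=0\text{ on }\cR,\ \alpha_i=C\text{ on }\cS\}.
\]
Let $\bar\alpha$ be the vertex of $\cZ$ that equals $C$ on $\cF$. The function $\phi(x)\triangleq\max_{0\le t\le T}(tx-t^2/2)$ is nonnegative, convex, nondecreasing and $T$-Lipschitz. Define
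\begin{align*}
\cD_T(\alpha)&\triangleq\min_{\|v\|\le T}\cL(v,\alpha)=\one^\top\alpha-\phi\big(\|q(\alpha)\|-s(\alpha)\big),\\
H_\alpha(\beta)&\triangleq\one^\top\beta-\phi\big(\ip{e(\alpha)}{q(\beta)}-s(\beta)\big).
\end{align*}
The inner loop of Algorithm~\ref{alg} is a conditional gradient method \citep{jaggi} in which only the norm is linearized. The outer loop follows the prune-and-search pattern of \citet{megiddo}.

\begin{algorithm}[H]
\caption{Dynamic Relative Gap Screening for R-SVM}
\label{alg}
\begin{algorithmic}[1]
\Require Samples $(z_i,\rho_i)_{i\in\cN}$, penalty $C$, bound $T$, target size $F_{\min}$
\State \textbf{if} $\|\sum_iz_i\|\le\sum_i\rho_i$ \textbf{then return} $w^\star=0$
\State $\cR\gets\emptyset$, $\cS\gets\emptyset$, $\cF\gets\cN$, $K\gets1$
\While{$|\cF|>F_{\min}$}
\State $N\gets|\cF|$, $\alpha\gets\bar\alpha$
\For{$k=0,\dots,K-1$}
\State Choose $\beta\in\arg\max_{\cZ}H_\alpha$, and set $U_k\gets H_\alpha(\beta)$
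\State $\alpha\gets\alpha+\frac2{k+2}(\beta-\alpha)$
\State \textbf{if} $\|q(\alpha)\|<s(\alpha)$ \textbf{then} move $\alpha$ toward $\bar\alpha$ until $\|q(\alpha)\|=s(\alpha)$ \label{line:lift}
\EndFor
\State Update $\cR,\cS,\cF$ by \eqref{eq:rule} with the certificate $(\alpha,\cD_T(\alpha),\min_{k<K}U_k)$
\State \textbf{if} $|\cF|>N/2$ \textbf{then} $K\gets2K$
\EndWhile
\State \Return the reduced objective \eqref{eq:reduced}
\end{algorithmic}
\end{algorithm}

\section{Theoretical Evaluation}
\label{sec:eval}

\subsection{Setup}

Even the ideal rule cannot decide a sample lying on the margin. A bound on the undecided samples must therefore measure how strongly the margins cluster. For a unit vector $u$, let
\[
Q_u(\delta)\triangleq\max_{c\in\mathbb R}\#\{i\in\cN:c\le\psi_i(u)\le c+\delta\}.
\]
For $\Lambda\ge1$ and $k_0\ge1$, we call the data \emph{$(\Lambda,k_0)$-spread along $u$} if
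\[
Q_u(\delta)\le\Lambda n\delta/X+k_0\qquad\text{for all }\delta\ge0.
\]
This condition is used only to quantify efficiency. Safety does not depend on it.

\begin{lemma}[Random data]\label{lem:iid}
Let all radii be equal, and let the $z_i$ be i.i.d. Suppose that $\ip{z_1}{u}$ has a density at most $\Lambda/(2X)$ for every unit $u$. With probability at least $1-\xi$, the data are $(\Lambda,k_0)$-spread along all unit vectors, where $k_0=8(d+1)\ln(2n+1)+4\ln(4/\xi)$.
\end{lemma}

\begin{proof}
A slab is an intersection of two half-spaces. By Sauer's lemma, slabs cut out at most $J=(2n+1)^{2(d+1)}$ subsets of any $2n$ points. We use the relative deviation inequality \citep[Theorem~5.1]{bbl}. With probability at least $1-\xi$, the empirical mass $\hat p$ and the true mass $p$ of every slab satisfy $\hat p-p\le2\sqrt{\hat p\,h}$, where $h=\ln(4J/\xi)/n$. Since $2\sqrt{\hat p\,h}\le\hat p/2+2h$, we get $n\hat p\le2np+k_0$. A slab of width $\delta$ has $p\le\Lambda\delta/(2X)$.
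\end{proof}

Here $\Lambda$ depends on the distribution, and in general on its dimension, but not on $n$ or $C$.

\subsection{Screening Rate}

\begin{theorem}[Number of undecided samples]\label{thm:rate}
Take a certificate with $M>0$, and put $\theta\triangleq\sqrt{2XG/M}$. Let $\cF'\subseteq\cF$ be the set left undecided by \eqref{eq:rule}. For every dataset,
\begin{equation}\label{eq:rate1}
|\cF'|\le G/C+2Q_e\big(X(2\theta+\theta^2/4)\big).
\end{equation}
If the data are $(\Lambda,k_0)$-spread along $e$, then
\begin{equation}\label{eq:rate2}
|\cF'|\le G/C+5\Lambda n\theta+2k_0 .
\end{equation}
If, in addition, $\rho>0$ and the certificate comes from a pair with $\cD(\alpha)>0$ and $\cP(w)\le(1+\varepsilon)\cD(\alpha)$, then
\begin{equation}\label{eq:rate3}
\frac{|\cF'|}{n}\le\varepsilon+10\Lambda\sqrt{\frac{\varepsilon X}{\rho}}+\frac{2k_0}{n}.
\end{equation}
\end{theorem}

\begin{proof}
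All counts in this proof are over $i\in\cF$. Since $a_i\le b_i$, the number of intervals containing $r$ is
\[
\omega(r)=\#\{a_i\le r\}-\#\{b_i<r\}.
\]
The condition $b_i<r_-$ implies $a_i\le r_+$. Hence
\begin{align*}
|\cF'|&=\#\{a_i\le r_+\}-\#\{b_i<r_-\}\\
&=\#\{b_i<r_+\}-\#\{a_i\le r_-\}+\omega(r_+)+\omega(r_-)\\
&=\frac{B(r_+)-A(r_-)}{C}+\frac{r_+^{-4}-r_-^{-4}}{2C}+\omega(r_+)+\omega(r_-)\\
&\le G/C+\omega(r_+)+\omega(r_-).
\end{align*}

We have $\omega(\infty)=0$. Suppose that the intervals of $i$ and $j$ both contain a finite $r>0$. Then $b_j>0$ and $x\triangleq b_j-a_i\ge0$. The number $\eta\triangleq\theta\sqrt X$ bounds both $\eta_i$ and $\eta_j$. The definitions of the endpoints give
\[
\gamma_i\le a_i^2+\eta a_i,\qquad \gamma_j\ge b_j^2-\eta b_j,\qquad a_i^2\le[\gamma_i]_+\le X.
\]
It follows that
\[
\gamma_i-\gamma_j\le2\eta a_i+\eta x-x^2-2a_ix\le2\eta\sqrt X+\eta^2/4=X(2\theta+\theta^2/4).
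\]
Thus the values $\gamma_i$ counted by $\omega(r)$ lie in one interval of this length, which proves \eqref{eq:rate1}.

For $\theta\le2$, we have $2(2\theta+\theta^2/4)\le5\theta$, and \eqref{eq:rate2} follows. For $\theta>2$, its right-hand side exceeds $n$. Finally, under the last assumption, $G\le\varepsilon\cD(\alpha)\le\varepsilon Cn$, and \eqref{eq:M} gives $\theta\le2\sqrt{\varepsilon X/\rho}$. This proves \eqref{eq:rate3}.
\end{proof}

To compare the two rules, fix $X$, $\rho>0$ and $\Lambda$, and suppose that $\cD(\alpha)$ is of order $Cn$. Then \eqref{eq:rule} leaves $O(\sqrt{nG/C}+k_0)$ samples. Suppose also that the norms $\|z_i\|$ are bounded below and that the margins $\psi_i(w)$ fill a neighborhood of $1$ evenly. By \eqref{eq:gapfail}, the GAP rule then leaves at least of order $n\min(1,\sqrt G)$ samples.

\begin{remark}[Other uncertainty sets]
Let the signed input of sample $i$ range over $Z_i+\Theta(0,\rho_i)$, where $Z_i$ is nonempty and compact. Then $\psi_i(v)=\min_{z\in Z_i}\ip{z}{v}-\rho_i\|v\|$. Choose any $z_i\in Z_i$ in \eqref{eq:lag}, and replace $\|z_i\|$ by $\max_{z\in Z_i}\|z\|$ in the definitions of $\eta_i$ and $X$. The conclusions of \eqref{eq:rule} about $\psi_i^\star$ and Theorem~\ref{thm:rate} remain valid. Their proofs use only $\cL\le\cP$, positive homogeneity, the bound $\gamma_i\le X$, and the Lipschitz constant of $\psi_i$ on spheres centered at the origin.
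\end{remark}

\subsection{Optimality of the Screening Rate}

A lower bound must restrict the available information, since an unrestricted rule could solve \eqref{eq:primal}. We call a rule \emph{summary-based} if its decision on sample $i$ is a function of $i$, $C$, $w$, $\alpha$, $q$, $z_i$ and the numbers
\[
\rho_j,\quad\|z_j\|,\quad\ip{z_j}{w},\quad\ip{z_j}{e}\qquad(j\in\cN).
\]
Its running time is unrestricted. We call it safe if, on every dataset, each value it declares for $\alpha_i^\star$ is taken by some dual solution. This class contains the rule of Theorem~\ref{thm:rule} and the exact tests over the GAP and RYU balls.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $X=2$, $C>0$, $0<\rho\le1/4$, $\Lambda\ge12$ and $0<\varepsilon\le\rho/\Lambda^2$. For arbitrarily large $n$, there are a dataset in $\mathbb R^2$ with all radii equal to $\rho$ and a pair $(w,\alpha)$ with the following properties.
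\begin{enumerate}
\item[(i)] The data are $(\Lambda,5)$-spread along $e$, and $\cP(w)\le(1+\varepsilon)\cD(\alpha)$.
\item[(ii)] Every safe summary-based rule leaves at least $\frac1{60}\Lambda n\sqrt{\varepsilon X/\rho}$ samples undecided.
\item[(iii)] Every $\psi_i$ takes values on both sides of $1$ on $\Theta_{\rm RYU}$. Thus even the exact tests over the GAP and RYU balls decide no sample.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct a solution that is tilted away from $e$. The summary will not reveal the side of the tilt.

\emph{Parameters.} Let $\sigma_0=\frac13\sqrt{\varepsilon/\rho}$, so that $\sigma_0\le1/(3\Lambda)\le1/36$. For a large even integer $m$, set
\[
k=\lfloor\rho\sigma_0m\rfloor,\qquad \sigma=\frac{k}{1/C+\rho(m+k)},\qquad p=\lfloor\Lambda m\sigma/4\rfloor,\qquad n=m+2k+p.
\]
As $m\to\infty$, we have $\sigma\to\sigma_0/(1+\rho\sigma_0)$. We may therefore assume that
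\begin{gather*}
\sigma_0/2\le\sigma\le\sigma_0,\qquad k/\sigma\le2\rho m,\qquad 1\le k\le m/8,\\
\Lambda m\sigma/5\le p\le m/12,\qquad Cm\ge4,\qquad Ck\sigma\ge5.
\end{gather*}
In particular, $n\le4m/3$. Let $\kappa=\sqrt{1-\sigma^2}$, so that $0\le1-\kappa\le\sigma^2$. Let $\tau_j=\sigma(2+j/k)$ for $1\le j\le k$, and let $\bar\tau\in(2\sigma,3\sigma]$ be their mean. Define
\[
\lambda=\frac12\Big(1-\bar\tau+\frac{1-\kappa}{\sigma}\Big)\in\Big(0,\frac12\Big),\qquad \Gamma=\frac1C-2\lambda k.
\]
Let $g_1,\dots,g_{m/2}$ be the arithmetic progression with step $1/m$ and mean $\Gamma/m$. Since $|\Gamma|\le m/4$, we have $|g_j|\le1/2$.

\emph{Data.} Each sample has the form $z=(\rho+\gamma,\zeta)$. The table lists the samples and two dual vectors.
\[
\begin{array}{lccccc}
\toprule
\text{Group}&\text{Size}&\gamma&\zeta&\alpha&\alpha'\\
\midrule
\text{I}&m&g_j&\text{both }\pm1&C&C\\
\text{II}&k&1-\tau_j&1&\lambda C&C\\
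\text{III}&k&1+\tau_j&-1&\lambda C&0\\
\text{IV}&p&1+j\sigma/p\quad(0\le j<p)&1&0&0\\
\bottomrule
\end{array}
\]
All samples have $|\rho+\gamma|\le3/2$, so $1\le\|z\|\le2$.

\emph{Proof of (i).} Summing over the groups gives
\[
q(\alpha)=\big(s(\alpha)+C\Gamma+2\lambda Ck,\ 0\big)=(s(\alpha)+1,\ 0).
\]
Hence $e=\hat w(\alpha)=(1,0)$, and each sample has margin $\gamma$ at $e$. Take $w=e$. Then $\cD(\alpha)=\one^\top\alpha-\frac12\ge\frac78Cm$. Only groups II and III contribute to $G=\cP(e)-\cL(e,\alpha)$, and
\[
G=(1-\lambda)Ck\bar\tau+\lambda Ck\bar\tau=Ck\bar\tau\le6C\rho m\sigma^2\le\tfrac23Cm\varepsilon\le\varepsilon\cD(\alpha).
\]
In each group the margins form an arithmetic progression, with multiplicity two in group I. Therefore
\[
Q_e(\delta)\le\Big(2m+\frac{2k}{\sigma}+\frac p\sigma\Big)\delta+5\le\Big(3+\frac\Lambda4\Big)m\delta+5\le\frac{\Lambda n\delta}{2}+5.
\]

\emph{Proof of (ii).} We first show that the unit vector $u=(\kappa,\sigma)$ is optimal. Put $s'=s(\alpha')=C\rho(m+k)$, so that $1+s'=Ck/\sigma$. Then
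\[
q(\alpha')=\big(s'+C\Gamma+Ck(1-\bar\tau),\ Ck\big)=\Big(s'+1-Ck\frac{1-\kappa}{\sigma},\ Ck\Big)=(1+s')u.
\]
Thus $\hat w(\alpha')=u$. The margin of a sample at $u$ is
\[
\gamma+\zeta\sigma-(1-\kappa)(\rho+\gamma),
\]
and the last term is at most $\frac32\sigma^2\le\sigma/24$ in absolute value. The margin is therefore below $1$ in groups I and II, and above $1$ in groups III and IV. It follows that $\cP(u)=\cL(u,\alpha')=\cD(\alpha')$, so $w^\star=u$.

Fix $i$ in group IV. By \eqref{eq:ideal}, the only safe declaration is $\alpha_i^\star=0$. Form a second dataset by changing the sign of $\zeta$ in every sample except $i$. Since $\alpha_i=0$ and both $w$ and $q$ lie on the first axis, a summary-based rule receives the same input for sample $i$ on the two datasets.

Deleting $i$ from the first dataset leaves the solution $u$ unchanged. By reflection, the second dataset without $i$ has solution $u'=(\kappa,-\sigma)$. Suppose that the full second dataset has a dual solution $\beta$ with $\beta_i=0$. Then $\beta$ also solves the dual without $i$, so both problems have primal solution $\hat w(\beta)=u'$. But $\psi_i(u')\le\gamma_i-\sigma<1$, which forces $\beta_i=C$ by \eqref{eq:ideal}. This is a contradiction. Hence no safe summary-based rule decides any sample of group IV, and
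\[
p\ge\frac{\Lambda}{5}\cdot\frac{3n}{4}\cdot\frac{\sigma_0}{2}=\frac{\Lambda n}{40}\sqrt{\frac\varepsilon\rho}\ge\frac{\Lambda n}{60}\sqrt{\frac{\varepsilon X}{\rho}}.
\]

\emph{Proof of (iii).} We have $\Theta_{\rm RYU}=\Theta(e,\sqrt G)$ and $G\ge2Ck\sigma>9$. This ball contains $0$, where $\psi_i=0$, and $2z_i/\|z_i\|$, where $\psi_i\ge3/2$.
\end{proof}

The choice $X=2$ is a normalization: multiplying all $z_i$ and $\rho_i$ by $c>0$ and dividing $C$ by $c^2$ gives an equivalent problem. The range of $\varepsilon$ covers all values for which \eqref{eq:rate3} is nontrivial. In this range, the middle term of \eqref{eq:rate3} dominates for large $n$. Its joint dependence on $\varepsilon$, $\Lambda$ and $X/\rho$ is thus optimal up to an absolute constant.

\subsection{Training Time}

\begin{theorem}[Cost of dynamic screening]\label{thm:time}
Let $\rho>0$ and $T\ge\|w^\star\|$ with $T>0$. Every decision of Algorithm~\ref{alg} is safe. Suppose that the data are $(\Lambda,k_0)$-spread along every unit vector and that $F_{\min}\ge8k_0$. Put
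\[
\chi\triangleq\frac X\rho\cdot\frac{Cn}{\cP^\star},\qquad K_0\triangleq\lceil2000\,\Lambda^2\chi^2\,TX\rceil .
\]
After $O(K_0\,nd)$ operations, the algorithm returns either $w^\star$ or a reduced objective with at most $F_{\min}$ hinge terms whose minimizer is exactly $w^\star$.
\end{theorem}

\begin{proof}
Near the origin, $\cP=\cL(\cdot,C\one)$. Thus $w^\star=0$ if and only if $\hat w(C\one)=0$, which is the test in the first line. From now on assume $w^\star\ne0$. Then $\rho<X$, so $\chi\ge1$.

\emph{Safety.} Consider one round of the outer loop, and assume that all earlier decisions were safe. A dual solution $\alpha^\star$ lies in $\cZ$, so $\one^\top\bar\alpha\ge\one^\top\alpha^\star\ge\cP^\star$. We also have $\|q(\bar\alpha)\|>s(\bar\alpha)$. Otherwise $\cD(\bar\alpha)=\one^\top\bar\alpha\ge\cP^\star$, and $w^\star=\hat w(\bar\alpha)=0$. Line~\ref{line:lift} is therefore well defined, and amounts to solving a quadratic equation. It does not decrease $\one^\top\alpha$. It does not decrease $\cD_T(\alpha)$ either, because $\phi$ vanishes at both ends of the move.

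Since $\phi$ is nondecreasing, $H_\alpha\ge\cD_T\ge\cD$. Since $\phi\ge0$, each step therefore has $\one^\top\beta\ge U_k\ge\cP^\star$. By induction, at the start and the end of every inner step,
\begin{equation}\label{eq:inv}
\one^\top\alpha\ge\cP^\star,\qquad \|q(\alpha)\|\ge s(\alpha)\ge\rho\cP^\star>0.
\end{equation}
The final triple is thus a certificate with $M\ge\rho\cP^\star$, and Theorem~\ref{thm:rule} applies.

\emph{Gap after one round.} Let $\lambda=2/(k+2)$, $\alpha^+=\alpha+\lambda(\beta-\alpha)$ and $h=q(\beta)-q(\alpha)$. The vectors $\alpha$ and $\beta$ differ only on $\cF$, so $\|h\|\le CXN$. With $q=q(\alpha)$ and $e=e(\alpha)$,
\[
\|q+\lambda h\|\le\frac{\|q+\lambda h\|^2+\|q\|^2}{2\|q\|}=\ip{e}{q+\lambda h}+\frac{\lambda^2\|h\|^2}{2\|q\|}.
\]
Put $E=T(CXN)^2/(\rho\cP^\star)=TX\chi CN^2/n$. We use \eqref{eq:inv}, the Lipschitz bound on $\phi$, the concavity of $H_\alpha$ and the identity $H_\alpha(\alpha)=\cD_T(\alpha)$ to obtain
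\[
\cD_T(\alpha^+)\ge H_\alpha(\alpha^+)-\tfrac12\lambda^2E\ge(1-\lambda)\cD_T(\alpha)+\lambda U_k-\tfrac12\lambda^2E.
\]
Let $G_k$ be $\min_{j<K}U_j$ minus the value of $\cD_T$ after $k$ steps. Then
\[
G_{k+1}\le\frac{k}{k+2}G_k+\frac{2E}{(k+2)^2}.
\]
In particular $G_1\le E/2$. Since $(k+1)(k+3)\le(k+2)^2$, induction gives $G_k\le2E/(k+2)$ for $k\ge1$. The certificate therefore has $G\le2E/K$.

\emph{Halving.} If $K\ge K_0$, then
\[
\frac GC\le\frac{2TX\chi N}{K}\le\frac N{1000},\qquad
\theta^2\le\frac{2\chi G}{Cn}\le\frac{4TX\chi^2N^2}{Kn^2}\le\frac{N^2}{500\,\Lambda^2n^2}.
\]
By \eqref{eq:rate2} and $N>8k_0$, at most $N/4+2k_0\le N/2$ samples remain. Hence $K$ is doubled only while $K<K_0$, and it never exceeds $2K_0$.

\emph{Cost.} We keep the sums over $\cS$ in memory and store only the free coordinates. We have $H_\alpha(\beta)=\one^\top\beta-\phi(\sum_i\beta_i\gamma_i)$ with $\gamma_i=\psi_i(e(\alpha))$. For a fixed total mass, this is maximized by filling the free coordinates in increasing order of $\gamma_i$. The resulting value is concave in the mass. Median bisection on the sign of its one-sided derivative isolates the last filled coordinate in $O(N)$ operations. That coordinate is then found by maximizing a function with at most three quadratic pieces. A round thus costs $O(KNd)$. Over the rounds that halve $\cF$, the values of $N$ sum to at most $2n$. Over the other rounds, the values of $K$ sum to at most $2K_0$. The total is $O(K_0nd)$.
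\end{proof}

\begin{remark}[Overlapping classes]\label{rem:overlap}
Suppose that $\sum_i[-\psi_i(u)]_+\ge\mu Xn$ for every unit $u$, where $0<\mu\le1$. Then $\cP(v)\ge Cn\max(\mu X\|v\|,\,1-X\|v\|)$. Hence $\cP^\star\ge\mu Cn/2$, and $\cP^\star\le Cn$ shows that $T=1/(\mu X)$ is valid. This gives $K_0=O(\Lambda^2X^2\rho^{-2}\mu^{-3})$, which is independent of $n$ and $C$. On the event of Lemma~\ref{lem:iid}, the choice $F_{\min}=8k_0$ leaves a problem with $O(d\log n+\log(1/\xi))$ hinge terms.
\end{remark}

\section{Conclusion}

For R-SVM with positive uncertainty radii and spread margins, a small relative duality gap suffices to screen most samples. The uncertainty sets determine the direction of the solution, and the objective value determines the rank of its margin threshold. The resulting rule contains the GAP rule at the same order of cost. Its screening rate is optimal among summary-based rules, and its dynamic version has a provable total cost.

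The bound deteriorates as $\rho\to0$, and Theorem~\ref{thm:lower} shows that this is unavoidable for such rules. It remains to study rules that use second-order information on the samples near the margin, to treat an unregularized bias, and to measure the gain on real datasets.

\end{document}
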